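# A Short Correctness Proof of the Two-Phase Causal Discovery Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-phase algorithm of Wang and Chan [12] learns a Bayesian network from partial correlations. It searches for a separating set by greedily deleting variables from a large conditioning set. Their main result is that, under monotone faithfulness, this search succeeds and the network is recovered in polynomial time. The original proof classifies the open paths, shows by induction that no deletion both opens and blocks paths, and then eliminates the descendants of each open collider. In this paper, we give a proof that needs none of these steps. It examines the set at which the search would fail and shows that its last vertex in a topological order could still be deleted. The only tool is a lemma with a two-sentence proof. We also correct a loop bound in the published pseudocode, without which the result is false.

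**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Bayesian networks, d-separation, monotone faithfulness

## 1. INTRODUCTION

Constraint-based methods learn a Bayesian network by looking for a set that separates each nonadjacent pair of variables. The SGS and PC algorithms [7] may need exponentially many conditional independence (CI) tests to do so. Cheng et al. [3] obtained a polynomial bound by assuming monotone faithfulness, under which the strength of a dependence reveals whether paths have been opened. Chickering and Meek [4] showed that this assumption, in its original mutual information form, is very restrictive. Wang and Chan [12] formulated it for partial correlation and built a two-phase algorithm for linear models on it.

In this paper, we reprove their correctness theorem, whose core is Proposition 4.3 of [12]. The new proof has three features: (i) it keeps their assumptions, conclusion and time bound; (ii) it uses neither their lemmas nor any outside theorem on d-separation; (iii) it needs the initial conditioning set to contain only certain parents of one endpoint.

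The ingredients have precedents. Our lemma is a weak form of the standard fact that an open path consists of ancestors of its endpoints and of the conditioning set (see [6]). Discarding non-ancestors is basic to the work on minimal separators [1, 10], and deleting a vertex with no remaining descendants appears in [8] and in [12] itself. Our contribution is to apply this idea once, to the final conditioning set, so that the rest of the original argument can be dropped. That argument is the simplest earlier proof we know of. We have not had access to the full text of the journal version [13].

Section 2 gives the definitions and the framework, and Section 3 gives the greedy search and the theorem. Section 4 contains the whole proof. Section 5 discusses the loop bound and two variants of the statement, and Section 6 concludes.

## 2. TWO-PHASE ALGORITHM

### 2.1 Preliminaries

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $N$ observed variables. Paths are simple and may traverse edges in either direction. Each vertex counts as its own descendant and ancestor.

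**Definition 2.1** An interior vertex of a path is a **collider** if both of its edges on the path point into it, and a **noncollider** otherwise.

**Definition 2.2** A $u$–$v$ path is **open** given $C\subseteq V\setminus\{u,v\}$ if none of its noncolliders is in $C$ and each of its colliders has a descendant in $C$. Otherwise it is **blocked**. The set $C$ **d-separates** $u$ and $v$ if it blocks all $u$–$v$ paths.

**Definition 2.3** The **skeleton** of $G$ is its underlying undirected graph. A **V-structure** is a triple $u\to w\leftarrow v$ with $u,v$ nonadjacent. Two DAGs are **Markov equivalent** if they have the same skeleton and V-structures.

### 2.2 Framework of Two-Phase Algorithm

The framework of [12] is as follows. We record the separating sets $S_{uv}$ so that the orientation step is explicit.

**Algorithm 1: Framework**

1. *Phase one.* For each pair $u,v$, test independence given $V\setminus\{u,v\}$. If it holds, record this set as $S_{uv}$. Otherwise put the edge $\{u,v\}$ into an undirected graph $H$.
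2. *Phase two.* For each edge $\{u,v\}$ of $H$, let $C_0$ be the set of interior vertices of $u$–$v$ paths in the current $H$. Search for a subset of $C_0$ given which $u$ and $v$ are independent. If one is found, record it as $S_{uv}$ and delete the edge.
3. *Orientation.* For each $u-w-v$ in $H$ with $u,v$ nonadjacent, orient $u\to w\leftarrow v$ if $w\notin S_{uv}$. Complete the result to a DAG without creating further V-structures.

The completion uses the algorithm of Dor and Tarsi [5], which finds such a DAG whenever one exists. A direct implementation takes $O(N^4)$ time.

## 3. HEURISTIC TWO-PHASE ALGORITHM

### 3.1 Partial Correlation Based CI Test

The variables have a positive definite covariance matrix. The partial correlation $\rho_{uv\cdot C}$ is the correlation between the residuals of $u$ and $v$ after linear regression on $C$. When the pair is fixed, we write
$$r(C)=|\rho_{uv\cdot C}|.$$
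The CI test reports independence when $r(C)=0$.

Section 4.2 of [12] assumes faithfulness, accurate tests and no hidden vertices. Together these give:

**(A1)** For all $u,v$ and $C\subseteq V\setminus\{u,v\}$, we have $r(C)=0$ if and only if $C$ d-separates $u$ and $v$ in $G$.

Theorem 3.1 of [12], quoted there from [2], only motivates the choice of test and is not needed below.

### 3.2 Two-Phase Algorithm with Heuristic CI Test

We say that deleting $c$ from $C$ **opens** a path if the path is blocked given $C$ and open given $C\setminus\{c\}$. In the reverse situation, the deletion **blocks** it. The remaining assumption is monotone faithfulness [12, Definition 3.1]:

**(A2)** For all $u,v,C$ and $c\in C$, we have $r(C\setminus\{c\})>r(C)$ if and only if deleting $c$ opens some $u$–$v$ path.

The heuristic algorithm carries out the search of phase two by calling Separate$(u,v,C_0)$.

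**Algorithm 2: Separate$(u,v,C)$**

```
while r(C) ≠ 0 do
    if no c ∈ C satisfies r(C \ {c}) ≤ r(C) then return false
    delete from C a vertex c minimizing r(C \ {c})
return true, with C as the separating set
```

**Remark 3.1** This is Algorithm 2 of [12] with exact tests and two slips corrected. The printed loop condition $|C|>1$ must be $|C|>0$, as Section 5.1 shows. Also, the printed line 13 omits the absolute value used in line 11.

**Theorem 3.1 (Wang and Chan)** Under (A1) and (A2), the heuristic two-phase algorithm outputs a DAG Markov equivalent to $G$. It uses $O(N^4)$ CI tests and $O(N^7)$ time.

The assumptions involve only $G$ and the covariance matrix. The theorem therefore applies equally to linear models with Gaussian and non-Gaussian disturbances.

## 4. COMPLEXITY ANALYSIS AND CORRECTNESS PROOF

### 4.1 Complexity Analysis

Phase one makes $O(N^2)$ tests. Phase two calls Separate $O(N^2)$ times, and each call ends after at most $N$ rounds of at most $N$ tests. Given the covariance matrix, a test costs $O(N^3)$ arithmetic operations. This gives $O(N^4)$ tests and $O(N^7)$ time.

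The other work is smaller. The set $C_0\cup\{u,v\}$ is the biconnected component of $H$ containing the edge $\{u,v\}$, which can be found in $O(N^2)$ time [9]. Orientation takes $O(N^4)$ time.

### 4.2 Correctness Proof

Fix any topological order $<$ of $G$, so that $x\to y$ implies $x<y$.

**Lemma 4.1** If a $u$–$v$ path is open given $C$, then none of its vertices exceeds $\max(C\cup\{u,v\})$.

*Proof:* The largest vertex of the path is an endpoint or a collider. If it is a collider, it has a descendant in $C$, and that descendant is at least as large. ∎

**Proposition 4.1** Let $u<v$ be nonadjacent in $G$, and let $C_0\subseteq V\setminus\{u,v\}$ contain every parent of $v$ that lies on a $u$–$v$ path. Under (A1) and (A2), Separate$(u,v,C_0)$ returns true.

*Proof:* Suppose that it returns false, with final set $C$.

1. Since $r(C)\neq0$, some $u$–$v$ path $U$ is open given $C$, by (A1). No deletion made by the procedure increased $r$, so by (A2) none opened a path. Hence $U$ is also open given $C_0$.

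2. The neighbor of $v$ on $U$ is not a parent of $v$, since it would then be a noncollider in $C_0$. So it is a child of $v$ and exceeds $v$. By Lemma 4.1, $C$ is nonempty and $c=\max C$ exceeds $v$.

3. By Lemma 4.1 again, every path open given $C\setminus\{c\}$ avoids $c$, and is therefore open given $C$. Thus deleting $c$ opens no path, and (A2) gives $r(C\setminus\{c\})\le r(C)$.

So the procedure does not return false at $C$, a contradiction. ∎

*Proof of Theorem 3.1:* An edge of $G$ is a path that is open given every set. By (A1), it enters $H$ in phase one and is never deleted. Hence $H$ always contains the skeleton, and each $C_0$ contains the interior of every $u$–$v$ path of $G$. Since Separate is symmetric in $u$ and $v$, Proposition 4.1 shows that phase two deletes all the other edges. So $H$ ends as the skeleton.

Now take $u-w-v$ with $u,v$ nonadjacent. By (A1), $S_{uv}$ blocks this path. Thus $w\notin S_{uv}$ if $w$ is a collider, and $w\in S_{uv}$ otherwise. The orientation step therefore marks exactly the V-structures of $G$. A completion exists, namely $G$, and every completion is Markov equivalent to $G$. The bounds were proved in Section 4.1. ∎

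**Remark 4.1** Wang and Chan also show that the framework with exhaustive search is correct, which needs only (A1). This too follows from Lemma 4.1. For nonadjacent $u<v$, let $Z\subseteq C_0$ consist of the parents of $v$ on $u$–$v$ paths. A path open given $Z$ has no vertex above $v$, so it reaches $v$ through a noncollider in $Z$, which is impossible. Hence $Z$ d-separates $u$ and $v$, and the exhaustive search succeeds.

## 5. EXAMPLE AND DISCUSSION

Nothing in this section is needed for Theorem 3.1.

### 5.1 The Loop Bound

Let $u,v,e$ be independent standard Gaussian variables and let $w=u+v+e$, so that $G$ is $u\to w\leftarrow v$. Then
$$\rho_{uv}=0,\qquad \rho_{uv\cdot w}=-\tfrac12,\qquad \rho_{uw}=\rho_{vw}=\tfrac1{\sqrt3},\qquad \rho_{uw\cdot v}=\rho_{vw\cdot u}=\tfrac1{\sqrt2}.$$
No deletion opens a path or increases $r$, and the only vanishing value belongs to the only d-separation. So (A1) and (A2) hold.

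Phase one produces a triangle, and the pair $u,v$ gets $C_0=\{w\}$. With the printed condition $|C|>1$, the loop is skipped and the false edge survives. The correction is therefore necessary.

The two loop conditions differ only in whether a singleton may be reduced to the empty set. So Proposition 4.1 also holds with the printed condition for every pair with $\rho_{uv}\ne0$.

### 5.2 Two Variants of the Statement

Lemma 4.2 of [12] concerns deletions that open one path while blocking another. Assumption (A2) already covers such deletions, but our simplification does not depend on this. Consider a weaker assumption that says nothing about them:

**(A2′)** A deletion that opens no path does not increase $r$. A deletion that opens some path and blocks none increases $r$.

**Proposition 5.1** Theorem 3.1 holds with (A2′) in place of (A2).

*Proof:* Only step 1 needs a new justification. For nonadjacent $u,v$, we must show that no deletion made by the procedure opens a path. Suppose that deleting $c$ from $C$ is the first that does. By (A2′), it also blocks a path, which was open given $C$ and hence given $C_0$. The interior of that path lies in $C_0$, so it consists of colliders. Colliders cannot be consecutive, so the path is $u\to w\leftarrow v$, and $c$ is the only descendant of $w$ in $C$.

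Choose a topological order in which the descendants of $w$ come last. Then $c=\max(C\cup\{u,v\})$, so deleting $c$ opens no path, as in step 3. This is a contradiction. ∎

Section 3.2 of [12] also says that Separate succeeds whenever its starting set contains a separator, although the proof there treats only the sets arising in phase two. This broader claim follows by adding the rerouting argument familiar from inducing paths [11].

**Proposition 5.2** Under (A1) and (A2), Separate$(u,v,C_0)$ returns true whenever some $Z\subseteq C_0$ d-separates $u$ and $v$.

*Proof:* Let $A$ be the set of ancestors of $u$ or $v$, and choose a topological order in which $A$ comes first. Suppose that the procedure fails at $C$. Then $C\subseteq A$, since otherwise step 3 would allow $\max C$ to be deleted. By step 1 and Lemma 4.1, some $u$–$v$ path lies in $A$ and has no noncollider in $C_0$, hence none in $Z$.

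Among the $u$–$v$ paths in $A$ with no noncollider in $Z$, let $U$ have the fewest colliders. Since $Z$ blocks $U$, some collider $k$ of $U$ has no descendant in $Z$. Take a shortest directed path $Q$ from $k$ to $\{u,v\}$, and assume by symmetry that it ends at $u$. It lies in $A$ and avoids $Z$ and $v$.

Let $x$ be the vertex of $Q\cap U$ nearest to $v$ along $U$. Follow $Q$ backwards from $u$ to $x$, and then $U$ from $x$ to $v$. This is a path in $A$ with no noncollider in $Z$. Its colliders are those of $U$ strictly between $x$ and $v$, and these do not include $k$. This contradicts the choice of $U$. ∎

## 6. CONCLUDING REMARKS

In this paper, we derived the correctness of the two-phase algorithm from the fact that the largest vertex of a path is an endpoint or a collider. This fact is used twice: (i) while a path remains open, the conditioning set contains a vertex beyond both endpoints; (ii) the largest such vertex can be deleted without opening a path.

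The correctness proof uses no property of partial correlation other than (A1) and (A2), so it applies to any measure of dependence that satisfies them. As in [12], the guarantee is for exact tests and is conditional on monotone faithfulness, which remains a strong assumption.
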